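# Minimax outlier-robust sparse/low-rank least-squares regression beyond subgaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider high-dimensional least-squares regression with subgaussian features, noise that is only uncorrelated with the features, and a fraction $\epsilon$ of adversarial labels. For subgaussian noise, Thompson obtained the rate $\sqrt{d/n}+\sqrt{\log(1/\delta)/n}+\epsilon\log(1/\epsilon)$, where $d$ is the effective dimension and $\delta$ is the failure probability. The necessity of the last logarithm was left open. We remove the subgaussian assumption on the noise and determine the minimax rate, up to constants, for every tail envelope at least as heavy as the Gaussian one. The rate is attained by solving $O(\log^2 n)$ convex programs, with no knowledge of the sparsity, the rank, $\epsilon$ or $\delta$. In particular, $\epsilon\log(1/\epsilon)$ is optimal for subgaussian noise, and the term $\sqrt{d/n}$ requires only a finite variance. Under a moment of order $q\in(1,2)$, that term becomes $(d/n)^{1-1/q}\log^{1/q-1/2}(n/d)$. The main tool is an inequality for dependent multipliers in which the Gaussian width is multiplied by a truncated standard deviation.

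## 1 Introduction

Robust statistics asks how much accuracy is lost when part of a sample is corrupted [9]. In regression, the answer depends on how the noise interacts with the features. Much of the literature takes the two to be independent. If the target is the best linear predictor, however, all one knows is that they are uncorrelated.

Thompson [21, 22] analyzed sparse and low-rank regression in this general setting, with corrupted labels and subgaussian data. His results raise three questions.

**(a) The cost of contamination.** His upper bound $\epsilon\log(1/\epsilon)$ exceeds the known lower bounds $\epsilon$ [8] and $\epsilon\sqrt{\log(1/\epsilon)}$ [15]. Which order is correct?

**(b) The tail of the noise.** The parameter is defined as soon as the noise is slightly more than integrable. What is the minimax rate for a given tail, jointly in the dimension, the confidence level and $\epsilon$?

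**(c) Adaptation.** Can a tractable estimator attain this rate without knowing the sparsity or rank, $\epsilon$ or $\delta$?

We answer all three. Section 2 introduces the model and the estimators, and Section 3 compares our results with earlier work. Section 4 contains the formal statements and Section 5 discusses their limits. The proofs are in the supplement, Sections 6–9.

## 2 Framework

Matrices in $\mathbb R^{d_1\times d_2}$ are identified with vectors in $\mathbb R^p$, $p=d_1d_2$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. On $\mathbb R^n$, let $\langle z,z'\rangle_n=\langle z,z'\rangle/n$ and $\|z\|_n=\|z\|_2/\sqrt n$. Throughout,
$$
\ell(x):=\sqrt{\log(e/x)}\quad(0<x\le1),\qquad t:=\log(1/\delta)\quad(0<\delta\le 1/10).
$$

### 2.1 Sparse and trace regression

Let $y=\langle X,b^*\rangle+\xi$. Set $\Sigma=\mathbb E[XX^\top]$ and $\|v\|_\Pi=\|\Sigma^{1/2}v\|_2$.

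**Assumption 1** (Label contamination). The pairs $(X_i,\xi_i)_{i\le n}$ are iid copies of $(X,\xi)$. After seeing them, an adversary changes the labels in a set $O$ with $|O|\le o=\epsilon n$. We observe the matrix $\mathbb X$ with rows $X_i^\top$ and the resulting label vector $\mathbf y$.

**Assumption 2** (Distribution). The vector $X$ is centered and, for some $L\ge1$, $|\langle X,v\rangle|_{\psi_2}\le L\|v\|_\Pi$ for all $v$. The noise satisfies $\mathbb E|\xi|\sqrt{\log(e+|\xi|)}<\infty$ and $\mathbb E[\xi X]=0$. We set $\kappa:=L\sqrt{\log(eL)}$.

**Assumption 3** (Regularizer). The norm $\mathcal R$ satisfies $\mathbb E\sup_{\mathcal R(v)\le1}\langle\Sigma^{1/2}g,v\rangle\le1$, where $g\sim\mathcal N(0,I_p)$. For some $D\ge1$ and all $v$,
$$
\tfrac12\mathcal R(v)+\mathcal R(b^*)-\mathcal R(b^*+v)\le\sqrt D\,\|v\|_\Pi. \tag{1}
$$

The next examples follow from standard width and decomposability bounds [2, 16, 21]. In each of them, the left side of (1) is positive only on the usual dimension-reduction cone. We let $\mu$ be the supremum of $\|v\|_2/\|v\|_\Pi$ on that cone, which is a restricted eigenvalue constant as in [21].

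**Example** (Sparse regression). Let $b^*$ be $s$-sparse and $\rho^2\ge\max_j\Sigma_{jj}$. Take the Slope norm $\mathcal R(v)=C\rho\sum_j\sqrt{\log(ep/j)}\,v_j^\sharp$, where $v^\sharp$ is the decreasing rearrangement of $|v|$. Then $D\asymp\rho^2\mu^2d$ with $d:=s\log(ep/s)$. The norm $C\rho\sqrt{\log(2p)}\|v\|_1$ gives $D\asymp\rho^2\mu^2s\log(2p)$.

**Example** (Trace regression). Let $b^*$ have rank at most $r$, and let $\rho^2\ge\mathbb E(a^\top Xa')^2$ for all unit vectors $a,a'$. Take $\mathcal R$ to be $C\rho\sqrt{d_1+d_2}$ times the nuclear norm. Then $D\asymp\rho^2\mu^2d$ with $d:=r(d_1+d_2)$.

### 2.2 Noise envelopes

An *envelope* of $\xi$ is a nonincreasing function $Q:(0,1]\to[0,\infty)$ with $\int_0^1Q\ell<\infty$ and $\mathbb P(|\xi|>Q(x))\le x$ for all $x$. Under Assumption 2, the smallest envelope is the upper quantile function $Q_\xi$ of $|\xi|$. Define
$$
B_Q(u)=\int_0^uQ\ell,\qquad S_Q(u)=\Big(\int_u^1Q^2\Big)^{1/2},\qquad V_Q(u)=\Big(\int_u^1Q^2\ell^2\Big)^{1/2}.
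$$
We use the subscript $\xi$ when $Q=Q_\xi$. For $d\le n$, let $u_d\in(0,1]$ solve $u\,\ell^2(u)=d/n$. The minimax rate will be
$$
\mathfrak R_Q:=\Big[B_Q(u_d)+\sqrt{\tfrac dn}\,S_Q(u_d)\Big]+\Big[B_Q(\tfrac tn)+\sqrt{\tfrac tn}\,V_Q(\tfrac tn)\Big]+B_Q(\epsilon). \tag{2}
$$

### 2.3 Estimators

Fix $\lambda=A\kappa/\sqrt n$, where $A$ is a large absolute constant. A *square-root fit* to labels $\tilde{\mathbf y}$ is any minimizer of $b\mapsto\|\tilde{\mathbf y}-\mathbb Xb\|_n+\lambda\mathcal R(b)$.

**Definition 2.1** (Trimmed square-root estimator). Given $u\in[1/n,1/250]$, let $k=\lceil16nu\rceil$ and $\tau=1/(2\sqrt{kn})$. Start from
$$
(b_0,\theta_0)\in\operatorname*{argmin}_{b,\theta}\ \|\mathbf y-\mathbb Xb-\theta\|_n+\lambda\mathcal R(b)+\tau\|\theta\|_1 .
$$
Given $b_m$, find the $k$ largest entries of $|\mathbf y-\mathbb Xb_m|$. Replace these entries of $\mathbf y$ by those of $\mathbb Xb_m$, and let $b_{m+1}$ be a square-root fit to the result. Each step starts from the observed $\mathbf y$. The output is $\hat b_u:=b_{\lceil\log_2n\rceil}$.

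The next definition uses the absolute constants $c_0,C_0$ of Theorem 4.1.

**Definition 2.2** (Adaptive estimator). Let $Q>0$ be a given envelope. Define $x_0$ by $\kappa^2x_0\ell^2(x_0)=c_0/2$, and $x_j$ by $B_Q(x_j)=2^{-j}B_Q(x_0)$. Among the $j$ with $x_j\ge1/n$, let $\hat\jmath$ be the largest such that
$$
\|\mathbb X(\hat b_{x_j}-\hat b_{x_i})\|_n\le4C_0\kappa B_Q(x_i)\quad\text{for all }i<j. \tag{3}
$$
The output is $\hat b:=\hat b_{x_{\hat\jmath}}$.

Since $B_Q$ is concave, $x_{j+1}\le x_j/2$. Computing $\hat b$ therefore takes $O(\log^2n)$ convex programs.

## 3 Contributions and related work

### 3.1 Robust sparse and low-rank regression

We show that (2) is the minimax rate and that $\hat b$ attains it. For well-conditioned designs and the usual noise classes, the minimax rate is $\sigma$ times the sum of the entries in the corresponding row below.

| Noise | Dimension | Confidence | Contamination |
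|---|---|---|---|
| $\lvert\xi\rvert_{\psi_2}\le\sigma$ | $\sqrt{d/n}$ | $\sqrt{t/n}$ | $\epsilon\log(e/\epsilon)$ |
| $\lVert\xi\rVert_{L^q}\le\sigma$, $q>2$ | $\sqrt{d/n}$ | $\sqrt{t/n}$ | $\epsilon^{1-1/q}\ell(\epsilon)$ |
| $\lVert\xi\rVert_{L^q}\le\sigma$, $1<q\le2$ | $(d/n)^{1-1/q}\log^{1/q-1/2}(en/d)$ | $(t/n)^{1-1/q}\ell(t/n)$ | $\epsilon^{1-1/q}\ell(\epsilon)$ |

*Subgaussian noise.* The upper bound in the first row is the content of the two main theorems of [21]. They build on [6], and they were extended in [22]. We prove that this rate is exact, which answers (a). Our upper bound is also sharper within this model: the dimension term carries the standard deviation of the noise, which can be much smaller than its $\psi_2$-norm.

*Heavy-tailed noise with outliers.* The closest work is by Minsker, Ndaoud and Wang [15]. They study sparse regression with independent noise having $q\ge2$ moments. Their estimator tuned to $\delta$ has contamination error $\epsilon^{1-1/q}\ell(\epsilon)\,[1+(o/t)^{1/q}]$. Their $\delta$-free estimator needs $q>2$ and has error terms $\epsilon^{1-2/q}+(t/n)^{1-2/q}$.

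We remove the factor in brackets with a $\delta$-free estimator. We also allow dependent noise, low-rank parameters and every $q>1$. Their estimators adapt to the noise scale under a small-ball condition, and so does a variant of ours (Proposition 4.5).

*Infinite variance.* For clean data with conditionally centered noise and a bounded conditional $q$-th moment, the rate is $((d+t)/n)^{1-1/q}$ [18, 19]. The last row of the table identifies the logarithms that appear when the assumptions are unconditional. To our knowledge, this rate is new even for $\epsilon=0$.

*Other models.* Independent noise or weaker adversaries permit smaller contamination errors [7, 8, 17]. Bakshi and Prasad [1] showed that dependent noise changes the optimal power of $\epsilon$ for hypercontractive data in low dimensions. Li and Neykov [13] treat general function classes under strong contamination, and their subgaussian bounds retain a logarithmic gap in $\epsilon$.

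### 3.2 Comments on the proofs

The estimators are built from known parts. Square-root fits are due to [3], and the initial program is of the type studied in [15, 22]. Iterated thresholding of residuals appears in [4]. A warm start followed by repeated pruning of residuals, on fresh blocks of clean data, is used in [19]. Rule (3) is Lepski's method [12].

The main new ingredient is Theorem 9.1. In the inequalities of [14, 21] for dependent multipliers, the Gaussian width is multiplied by $\|\xi\|_{L^q}$ with $q>2$, or by $|\xi|_{\psi_2}$. We need a truncated $L^2$-norm there. To obtain it, we pass to a Gaussian design using van Handel's comparison theorem [24]. We then use Talagrand's transportation inequality [20] to make that design independent of the size of the noise. The cost of this coupling does not depend on the dimension.

## 4 Formal results

The first estimator uses no information about the noise.

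**Theorem 4.1** (Fixed trimming level). *Grant Assumptions 1–3. There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $u\ge\epsilon\vee(t/n)$ and $\kappa^2[u\ell^2(u)+D/n]\le c_0$. Then, with probability at least $1-\delta/2$,*
$$
\|\hat b_u-b^*\|_\Pi\vee\|\mathbb X(\hat b_u-b^*)\|_n\le C_0\kappa\Big[B_\xi(u)+\sqrt{\tfrac Dn}\,S_\xi(u)+\sqrt{\tfrac tn}\,V_\xi(u)\Big].
$$

The second uses an envelope, but none of $D$, $\epsilon$ and $\delta$.

**Theorem 4.2** (Adaptive estimation). *Grant Assumptions 1–3 and let $Q>0$ be an envelope of $\xi$. Suppose that $\epsilon\vee(t/n)\le x_0$ and $\kappa^2D/n\le c_0/2$. Then, with probability at least $1-\delta$,*
$$
\|\hat b-b^*\|_\Pi\lesssim\kappa\min_{\epsilon\vee(t/n)\le u\le x_0}\Big[B_Q(u)+\sqrt{\tfrac Dn}\,S_\xi(u)+\sqrt{\tfrac tn}\,V_\xi(u)\Big]. \tag{4}
$$

The number $x_0$ depends only on $L$. As in [21], a constant fraction of outliers and exponentially small $\delta$ are therefore allowed.

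For the minimax statement, let $\Theta$ be the set of $s$-sparse vectors or the set of matrices of rank at most $r$, with $d$ as in the examples. Let $\mathcal P(Q)$ consist of the laws satisfying Assumption 2 with $L=4$, $I\preceq\Sigma\preceq2I$, $b^*\in\Theta$ and envelope $Q$.

**Theorem 4.3** (Minimax rate). *There are absolute constants $c,C>0$ with the following property. Let $Q\ge\nu\ell$ for some $\nu>0$, and suppose that $\epsilon+(d+t)/n\le c$.*

*(i) For every law in $\mathcal P(Q)$ and every adversary, $\|\hat b-b^*\|_\Pi\le C\mathfrak R_Q$ with probability at least $1-\delta$. The same holds for $\hat b_u$ with $u=\max\{\epsilon,t/n,u_d\}$, which does not depend on $Q$.*

*(ii) For every estimator $\tilde b$, there are a law in $\mathcal P(Q)$ and an adversary for which $\|\tilde b-b^*\|_\Pi\ge c\min\{\mathfrak R_Q,\nu\}$ with probability greater than $\delta$.*

The condition $Q\ge\nu\ell$ ensures that the class contains a nondegenerate Gaussian noise. For each such $Q$, we have $\mathfrak R_Q\le\nu$ once $\epsilon+(d+t)/n$ is small enough, by (5) below. The two bounds then agree up to an absolute constant.

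**Corollary 4.4** (Subgaussian and moment classes). *Grant the conditions of Theorem 4.2. Take $Q=\sigma\ell$ if $|\xi|_{\psi_2}\le\sigma$, and $Q(x)=\sigma x^{-1/q}$ if $\|\xi\|_{L^q}\le\sigma$. With probability at least $1-\delta$, the error of $\hat b$ is at most a constant times $\kappa\sigma$ times the rate in the table, with $D$ in place of $d$. In the first two rows, the term $\sigma\sqrt{D/n}$ improves to $\|\xi\|_{L^2}\sqrt{D/n}$.*

*For the designs and parameters of Theorem 4.3, all three rates are minimax optimal. The constants depend at most on $q$.*

**Proposition 4.5** (Unknown scale). *Grant Assumptions 1–3. Let $Q>0$ and $\alpha\in(0,1)$ be known. Suppose that, for an unknown $\sigma>0$, the function $\sigma Q$ is an envelope of $\xi$ and $\mathbb P(|\xi|\ge\alpha\sigma)\ge\alpha$. Then there are $c',C'>0$, depending only on $(L,Q,\alpha)$, and a version of $\hat b$ that does not use $\sigma$, with the following property. If $\max\{\epsilon,t/n,D/n\}\le c'$, it satisfies (4) for the envelope $\sigma Q$, with an extra factor $C'$, with probability at least $1-2\delta$.*

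## 5 Discussion

The factors $\ell$ in (2) have a common cause. When the noise may depend on the features, its largest values can occur exactly where a linear form of $X$ is largest. Theorem 4.3 shows that no estimator avoids this effect. The lower bounds for the confidence and contamination terms hold even with a standard Gaussian design.

Our upper bounds apply to every noise law allowed by Assumption 2. The lower bound does not cover classes too small to contain Gaussian noise, such as bounded noise. We do not claim that the dependence on $L$ or $\mu$ is optimal. The matrix decomposition, matrix completion and oracle inequality results of [21, 22] are outside our scope.

---

# Supplementary material

## 6 Basic notation and tools

Write $\boldsymbol\xi=(\xi_i)_{i\le n}$. For $z\in\mathbb R^n$, the vector $z_I$ equals $z$ on $I$ and vanishes elsewhere. For a compact symmetric set $T\subset\mathbb R^p$, put
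$$
w(T)=\mathbb E\sup_{v\in T}\langle\Sigma^{1/2}g,v\rangle,\qquad \varrho(T)=\sup_{v\in T}\|v\|_\Pi .
$$
The function $x\ell^2(x)$ is increasing, and $\int_0^u\ell^2\le2u\ell^2(u)$. For any envelope, monotonicity gives
$$
uQ(u)\ell(u)\le B(u),\qquad \sqrt u\,Q(2u)\le S(u),\qquad uS^2(u)\le uV^2(u)\le B(u)B(1). \tag{5}
$$
Also, $u\ell^2(u)S^2(u)\le B(u)B(1)\cdot\ell(u)/\ell(\sqrt u)+u\ell^2(u)S^2(\sqrt u)$, by splitting the integral at $\sqrt u$. Together with (5), this shows that every term of (2) vanishes as $\epsilon+(d+t)/n\to0$.

We use four known results.

**(T1)** [10, Corollary 1.2], applied to $\Sigma^{-1/2}X$ on the range of $\Sigma$. For a fixed index set $I$ and $x\ge0$, with probability at least $1-3e^{-x}$,
$$
\sup_{v\in T}\Big|\|(\mathbb Xv)_I\|_2-\sqrt{|I|}\,\|v\|_\Pi\Big|\lesssim\kappa\,[w(T)+\varrho(T)\sqrt x].
$$
There are at most $\exp(m\ell^2(m/n))$ sets of size $m$. Hence, with probability at least $1-3e^{-x}$,
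$$
K_m:=\max_{|I|\le m}\sup_{v\in T}\|(\mathbb Xv)_I\|_2\lesssim\kappa\big[w(T)+\varrho(T)(\sqrt m\,\ell(m/n)+\sqrt x)\big]. \tag{6}
$$

**(T2)** [24, Corollary 1.2]. Let $Y$ be centered, with $\mathbb P(|\langle Y,v\rangle|>x)\le2e^{-x^2/2}$ for all unit $v$ and $x\ge0$. Then $Y$ can be coupled with a standard Gaussian vector $G$ so that $Y=C\,\mathbb E[G\mid Y]$, where $C$ is absolute.

**(T3)** [20]. Any law $P$ on a Euclidean space admits a coupling $G\sim P$, $G'\sim\mathcal N(0,I)$ with $\mathbb E\|G-G'\|_2^2\le2\,\mathrm{KL}(P\,\|\,\mathcal N(0,I))$.

**(T4)** [5, Theorem 2]. Let $Z$ be a function of independent variables, and let $Z_i'$ be its value after the $i$-th variable is resampled. Put $V^+=\sum_i\mathbb E'(Z-Z_i')_+^2$, where $\mathbb E'$ averages over the resampling. For $t\ge2$,
$$
\|(Z-\mathbb EZ)_+\|_{L^t}^2\lesssim t\,\|V^+\|_{L^{t/2}} .
$$

## 7 Proofs of the upper bounds

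### 7.1 Design properties

Sections 7.1 and 7.2 are deterministic. The following properties are versions of the transfer, incoherence and multiplier properties of [6, 21]. Our multiplier property holds uniformly over sparse modifications of the noise.

**Definition 7.1.** Fix $\gamma,f\ge0$ and $\bar{\boldsymbol\xi}\in\mathbb R^n$. Each inequality below is required for all $v\in\mathbb R^p$.

- **TP:** $\|v\|_\Pi\le\|\mathbb Xv\|_n+\frac\lambda2\mathcal R(v)+\gamma\|v\|_\Pi$.
- **IP:** $\|(\mathbb Xv)_I\|_n\le\frac\lambda2\mathcal R(v)+\gamma\|v\|_\Pi$ whenever $|I|\le2k$.
- **MP:** whenever $z$ differs from $\boldsymbol\xi$ in at most $2k$ entries,
$$
\langle z,\mathbb Xv\rangle_n\le\tfrac\lambda4\|z\|_n\mathcal R(v)+\big(f+\gamma\|z-\bar{\boldsymbol\xi}\|_n\big)\|v\|_\Pi .
$$

### 7.2 Deterministic bounds

In this subsection, assume TP, IP, MP and
$$
\eta:=\gamma+\lambda\sqrt D\le1/100 .
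$$
Let $H\supseteq O$ satisfy $|H|\le k$ and $|\xi_i|\le M$ for $i\notin H$. Put $F:=f+\lambda\sqrt D\,\|\bar{\boldsymbol\xi}\|_n$.

**Lemma 7.2** (One fit). *Let $b^*+\Delta$ be a square-root fit to $\mathbb Xb^*+z$, and set $a=\|\mathbb X\Delta\|_n$.*

*(i) For every $z$, we have $\|\Delta\|_\Pi\le3a$.*

*(ii) If $z$ differs from $\boldsymbol\xi$ in at most $2k$ entries, then $a\le7(F+\eta\|z-\bar{\boldsymbol\xi}\|_n)$.*

*Proof.* Optimality and (1) give
$$
\|z-\mathbb X\Delta\|_n-\|z\|_n\le\lambda\sqrt D\,\|\Delta\|_\Pi-\tfrac\lambda2\mathcal R(\Delta). \tag{7}
$$
The left side is at least $-a$. Inserting the resulting bound on $\mathcal R(\Delta)$ into TP gives $\|\Delta\|_\Pi\le2a+\eta\|\Delta\|_\Pi$. This proves (i).

For (ii), multiply (7) by $\|z-\mathbb X\Delta\|_n+\|z\|_n$, which lies between $\|z\|_n$ and $2\|z\|_n+a$. We obtain
$$
a^2\le2\langle z,\mathbb X\Delta\rangle_n+(2\|z\|_n+a)\lambda\sqrt D\,\|\Delta\|_\Pi-\tfrac\lambda2\|z\|_n\mathcal R(\Delta).
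$$
After applying MP, the terms in $\mathcal R(\Delta)$ cancel. By (i) and $\|z\|_n\le\|\bar{\boldsymbol\xi}\|_n+\|z-\bar{\boldsymbol\xi}\|_n$,
$$
a^2\le3a\big(2F+2\eta\|z-\bar{\boldsymbol\xi}\|_n+\eta a\big).
$$
The claim follows since $\eta\le1/100$. ∎

**Lemma 7.3** (Initial fit). *We have $\|\mathbb X(b_0-b^*)\|_n\le5M$.*

*Proof.* Set $\Delta=b_0-b^*$, $a=\|\mathbb X\Delta\|_n$, $\theta^*=(\mathbf y-\mathbb Xb^*)_H$ and $\phi=\theta_0-\theta^*$. The residual at $(b^*,\theta^*)$ is $\boldsymbol\xi_{H^c}$, and $\|\boldsymbol\xi_{H^c}\|_n\le M$. Comparing objective values and using (1),
$$
\|\mathbb X\Delta+\phi\|_n+\tau\|\phi_{H^c}\|_1+\tfrac\lambda2\mathcal R(\Delta)\le2M+\lambda\sqrt D\,\|\Delta\|_\Pi+\tau\|\phi_H\|_1 .
$$
Let $I$ consist of $H$ and the indices of the $k$ largest entries of $|\phi|$ outside $H$. By the choice of $\tau$,
$$
\|\phi_{I^c}\|_n\le2\tau\|\phi_{H^c}\|_1,\qquad 2\tau\|\phi_H\|_1\le\|\phi_H\|_n\le\|\mathbb X\Delta+\phi\|_n+\|(\mathbb X\Delta)_I\|_n .
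$$
Therefore
$$
\|\mathbb X\Delta+\phi\|_n+\|\phi_{I^c}\|_n+\lambda\mathcal R(\Delta)\le4M+2\lambda\sqrt D\,\|\Delta\|_\Pi+\|(\mathbb X\Delta)_I\|_n .
$$
The first two terms sum to at least $\|(\mathbb X\Delta)_{I^c}\|_n\ge a-\|(\mathbb X\Delta)_I\|_n$. Hence IP gives $a\le4M+2\eta\|\Delta\|_\Pi$. Finally, $b_0$ is a square-root fit to $\mathbf y-\theta_0$, so $\|\Delta\|_\Pi\le3a$ by Lemma 7.2(i). ∎

**Proposition 7.4** (Contraction). *With $R:=\|\boldsymbol\xi_{H^c}-\bar{\boldsymbol\xi}\|_n+2M\sqrt{k/n}$,*
$$
\tfrac13\|\hat b_u-b^*\|_\Pi\le\|\mathbb X(\hat b_u-b^*)\|_n\le14(F+\eta R)+5M/n .
$$

*Proof.* Let $\Delta=b_m-b^*$, $a_m=\|\mathbb X\Delta\|_n$ and $\mathbf r=\mathbf y-\mathbb Xb_m$. Let $W$ be the set of the $k$ replaced labels, and write the new labels as $\mathbb Xb^*+z$. Then $z$ agrees with $\boldsymbol\xi$ outside $H\cup W$, and
$$
z-\boldsymbol\xi_{H^c}=(\mathbb X\Delta)_{H\cup W}+\mathbf r_{H\setminus W}-\boldsymbol\xi_{W\setminus H}.
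$$
The set $W$ holds the largest residuals and $|H\setminus W|\le|W\setminus H|$. Moreover, $\mathbf r=\boldsymbol\xi-\mathbb X\Delta$ outside $H$. Thus
$$
\|\mathbf r_{H\setminus W}\|_n\le\|\mathbf r_{W\setminus H}\|_n\le M\sqrt{k/n}+a_m .
$$
It follows that $\|z-\bar{\boldsymbol\xi}\|_n\le R+2a_m$. Lemma 7.2(ii) gives $a_{m+1}\le7(F+\eta R)+a_m/2$. Iterate this $\lceil\log_2n\rceil$ times, starting from Lemma 7.3. The first inequality of the statement is Lemma 7.2(i). ∎

### 7.3 Properties for subgaussian designs

In this subsection and the next, $Q,B,S,V$ refer to $Q_\xi$. After enlarging the probability space, we may take iid triples $(X_i,\xi_i,U_i)$ with $U_i$ uniform on $(0,1)$ and $|\xi_i|=Q(U_i)$. Set
$$
\bar u=100u,\qquad\bar\xi_i=\xi_i\mathbf 1\{U_i>\bar u\},\qquad H=O\cup\{i:U_i\le2u\},\qquad M=Q(2u).
$$

**Proposition 7.5.** *Let $\epsilon\vee(t/n)\le u\le1/250$, and let $A$ be a large enough absolute constant. With probability at least $1-e^{-t}/2$, the properties TP, IP and MP hold with*
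$$
\gamma\lesssim\kappa\sqrt u\,\ell(u),\qquad f\lesssim\kappa\big[B(u)+\sqrt{t/n}\,V(u)\big].
$$
*On the same event, $|H|\le k$, $\|\bar{\boldsymbol\xi}\|_n\lesssim S(u)$ and $R\lesssim\sqrt u\,Q(2u)$.*

*Proof.* *Step 1: the design.* Take $T=\{v:\mathcal R(v)+\sqrt{nu}\,\ell(u)\|v\|_\Pi\le1\}$. Then $w(T)\le1$ and $\varrho(T)\le1/(\sqrt{nu}\,\ell(u))$. Apply (T1) to the whole sample and (6) with $m=\lfloor234nu\rfloor$, both with $x=5nu$. By homogeneity, outside an event of probability $6e^{-5nu}$,
$$
\big|\|\mathbb Xv\|_n-\|v\|_\Pi\big|+\max_{|I|\le234nu}\|(\mathbb Xv)_I\|_n\lesssim\kappa\Big[\frac{\mathcal R(v)}{\sqrt n}+\sqrt u\,\ell(u)\|v\|_\Pi\Big] \tag{8}
$$
for all $v$. Since $2k\le34nu$, this gives TP and IP.

*Step 2: the noise.* By Chernoff's bounds, outside an event of probability $3e^{-12nu}$,
$$
\#\{i:U_i\le2u\}\le15nu,\qquad 50nu\le\#\{i:U_i\le\bar u\}\le200nu. \tag{9}
$$
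In particular $|H|\le k$. The vector $\boldsymbol\xi_{H^c}-\bar{\boldsymbol\xi}$ has at most $216nu$ nonzero entries, each bounded by $Q(2u)$. This gives the bound on $R$.

The variables $\bar\xi_i^2$ lie in $[0,Q^2(\bar u)]$ and have mean $S^2(\bar u)$. By Bernstein's inequality and $t\le nu$, outside an event of probability $2e^{-4t}$,
$$
\big|\|\bar{\boldsymbol\xi}\|_n^2-S^2(\bar u)\big|\le\tfrac12S^2(\bar u)+CuQ^2(\bar u). \tag{10}
$$
With (5), this gives $\|\bar{\boldsymbol\xi}\|_n\lesssim S(u)$.

*Step 3: the truncated multiplier process.* The variable $\langle X,v\rangle$ has envelope $L\|v\|_\Pi\ell$. Since $\mathbb E[\xi X]=0$, the Hardy–Littlewood rearrangement inequality gives
$$
|\mathbb E\,\bar\xi_1\langle X_1,v\rangle|=|\mathbb E\,\xi_1\mathbf 1\{U_1\le\bar u\}\langle X_1,v\rangle|\le LB(\bar u)\|v\|_\Pi .
$$
Let $S_*,V_*$ be the quantities of Theorem 9.1 at level $\bar u$. They satisfy
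$$
S_*^2=S^2(\bar u)+\bar uQ^2(\bar u),\qquad\sqrt{t/n}\,V_*\lesssim\sqrt{t/n}\,V(\bar u)+B(\bar u).
$$
If $S_*=0$, then $\bar{\boldsymbol\xi}=0$ and (11) below is trivial. Otherwise, apply Theorem 9.1 with exponent $4t\le n\bar u$ to the set $\{v:S_*\mathcal R(v)+\sqrt t\,V_*\|v\|_\Pi\le1\}$. Outside an event of probability $e^{-4t}$,
$$
\langle\bar{\boldsymbol\xi},\mathbb Xv\rangle_n\le C\kappa S_*\frac{\mathcal R(v)}{\sqrt n}+f\|v\|_\Pi\quad\text{for all }v. \tag{11}
$$
Here $f$ is as stated, because $B(\bar u)\le100B(u)$ and $V(\bar u)\le V(u)$.

*Step 4: sparse modifications.* Let $z$ differ from $\boldsymbol\xi$ in at most $2k\le34nu$ entries. By (9), at least $16nu$ unchanged entries have $U_i\le\bar u$. Hence $\|z\|_n^2\ge16uQ^2(\bar u)$, and
$$
\|\bar{\boldsymbol\xi}\|_n^2\le\|z\|_n^2+34uQ^2(\bar u)\le4\|z\|_n^2 .
$$
Together with (10), these bounds give
$$
S_*+\|z-\bar{\boldsymbol\xi}\|_n\lesssim\|z\|_n. \tag{12}
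$$
The vector $z-\bar{\boldsymbol\xi}$ has at most $234nu$ nonzero entries. Bound $\langle z-\bar{\boldsymbol\xi},\mathbb Xv\rangle_n$ by Cauchy–Schwarz and (8), and add (11). By (12), the total coefficient of $\mathcal R(v)$ is at most $C\kappa\|z\|_n/\sqrt n$. This proves MP for $A$ large enough.

Since $1\le t\le nu$, the exceptional probabilities sum to less than $e^{-t}/2$. ∎

### 7.4 Proof of Theorem 4.1

Fix $A$ as in Proposition 7.5. Choose $c_0$ so small that the hypothesis implies $u\le1/250$ and $\eta\le1/100$. On the event of Proposition 7.5,
$$
F\lesssim\kappa\big[B(u)+\sqrt{t/n}\,V(u)+\sqrt{D/n}\,S(u)\big].
$$
By (5),
$$
\eta R\lesssim\kappa\big[\sqrt u\,\ell(u)+\sqrt{D/n}\big]\sqrt u\,Q(2u)\le\kappa\big[B(u)+\sqrt{D/n}\,S(u)\big],
$$
and $M/n\le uQ(u)\le B(u)$. Proposition 7.4 completes the proof. ∎

### 7.5 Proof of Theorem 4.2

Let $E$ be the minimum in (4), attained at $u$, and write $\beta_j=B_Q(x_j)$. Let $J$ be the largest $j$ with $\beta_j\ge E$, and set $J=0$ if there is none. In both cases $\beta_J\le2E$. Since $B_Q$ is strictly increasing, we also have $x_J\ge u$, so $x_J$ belongs to the grid.

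For $i\le J$, put $t_i=2^{J-i}t$. Then $t_i\le nx_i$, so Theorem 4.1 applies at level $x_i$ with exponent $t_i$. The failure probabilities sum to at most $\frac12\sum_{j\ge0}e^{-2^jt}\le\delta$. On the remaining event,
$$
a_i:=\|\mathbb X(\hat b_{x_i}-b^*)\|_n\le C_0\kappa\big(\beta_i+2^{(J-i)/2}E\big)\quad\text{for all }i\le J.
$$
If $J\ge1$, then $E\le\beta_J$, and so $a_i\le2C_0\kappa\beta_i$ for $i\le J$. Thus $J$ satisfies (3). If $J=0$, it satisfies (3) trivially. Hence $\hat\jmath\ge J$, and
$$
\|\mathbb X(\hat b-b^*)\|_n\le a_J+4C_0\kappa\beta_J\le11C_0\kappa E .
$$
The estimator $\hat b$ is a square-root fit to some label vector, and $\lambda$ is the same at all levels. Lemma 7.2(i), with TP taken at level $x_J$, gives $\|\hat b-b^*\|_\Pi\le33C_0\kappa E$. ∎

### 7.6 Proof of Proposition 4.5

The grid $(x_j)$ does not depend on $\sigma$. If the thresholds in (3) are multiplied by a data-dependent factor in $[1,C']$, the preceding proof still applies and loses at most the factor $C'$. It therefore suffices to find $\hat\sigma$ that lies in $[\sigma,C'\sigma]$ with probability at least $1-\delta$.

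Compute $\hat b_u$ at $u=c'$. By Theorem 4.1 and (5), with probability at least $1-\delta/2$,
$$
\|\mathbb X(\hat b_u-b^*)\|_n\le3C_0\kappa\sigma\sqrt{B_Q(c')B_Q(1)}\le\alpha^{3/2}\sigma/8,
$$
provided that $c'$ is small. Then at most $\alpha n/16$ fitted values are in error by more than $\alpha\sigma/2$. For small $c'$ we also have $o\le\alpha n/16$. By Chernoff's bounds, with probability at least $1-\delta/2$,
$$
\#\{i:|\xi_i|\ge\alpha\sigma\}\ge\alpha n/2,\qquad\#\{i:|\xi_i|>\sigma Q(\alpha/32)\}\le\alpha n/16 .
$$
The $\lceil\alpha n/4\rceil$-th largest absolute residual of $\hat b_u$ thus lies between $\alpha\sigma/2$ and $\sigma[Q(\alpha/32)+\alpha/2]$. Take $\hat\sigma$ to be $2/\alpha$ times this residual. ∎

## 8 Proofs of Theorem 4.3 and Corollary 4.4

On $\mathcal P(Q)$, use the Slope or nuclear norm with $\rho=\sqrt2$. Since $\mu\le1$, we have $D\lesssim d$. Theorem 4.3(i) follows from Theorems 4.1 and 4.2 at $u=\max\{\epsilon,t/n,u_d\}$, because $S$ and $V$ are nonincreasing.

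For part (ii), it suffices to treat the three terms of (2) separately. In Sections 8.1 and 8.2, $B,S,V$ refer to $Q$. Note that $\|\cdot\|_\Pi\ge\|\cdot\|_2$ on $\mathcal P(Q)$.

### 8.1 The contamination and confidence terms

Let $X\sim\mathcal N(0,I_p)$, with first coordinate $Z$. Write $|Z|=\ell_0(U)$, where $U$ is uniform and $\ell_0$ is the upper quantile function of $|Z|$. Gaussian tail bounds give $\ell_0\le\sqrt2\,\ell$ everywhere and $\ell_0\gtrsim\ell$ on $(0,1/2]$.

Let $h:(0,1]\to[0,1]$ be nonincreasing and let $0<\alpha\le1/10$. Define two laws $P_\pm$ by
$$
y=\tfrac12\,\varsigma\operatorname{sign}(Z)\,Q(U),\qquad\varsigma\in\{-1,1\},\qquad\mathbb E_\pm[\varsigma\mid X]=\pm\alpha h(U).
$$
Their parameters are $b^*=\mathbb E_\pm[yX]=\pm\beta e_1\in\Theta$, where
$$
\beta=\frac\alpha2\int_0^1Q\ell_0h\gtrsim\alpha\int_0^1Q\ell h .
$$
The last step uses that $Q\ell h$ is nonincreasing. Choose the largest $\alpha\le1/10$ for which $\beta\le\nu/3$. Then $|\xi|\le Q(U)/2+\sqrt2\,\beta\ell(U)\le Q(U)$, so both laws belong to $\mathcal P(Q)$. Moreover,
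$$
\beta\gtrsim\min\Big\{\nu,\int_0^1Q\ell h\Big\}.
$$

*Contamination.* Assume $o\ge1$ and take $h=\mathbf 1_{(0,\epsilon/2]}$. Then $\int Q\ell h\ge B(\epsilon)/2$. Couple the two samples so that they share all features, and share the labels with $U_i>\epsilon/2$. By Markov's inequality, with probability at least $1/2$ there are at most $o$ other labels. In that case the adversary sets them to zero, and the two observed samples coincide. Under one of the two laws, any estimator therefore has error at least $\beta$ with probability at least $1/4>\delta$.

*Confidence.* Put $u=t/n$. If $B(u)\ge\sqrt u\,V(u)$, take $h=\mathbf 1_{(0,u]}$. Otherwise take
$$
h(x)=\sqrt u\,(Q\ell)(x\vee u)/V(u),
$$
which is at most $1$ by (5). In both cases $\int h^2\le2u$ and $\int Q\ell h\ge B(u)\vee\sqrt u\,V(u)$.

The divergence between two random signs with means $\pm m$, $|m|\le1/2$, is at most $3m^2$. Hence $\mathrm{KL}(P_+^n\|P_-^n)\le6\alpha^2t\le0.06\,t$. By the two-point bound [23, Theorem 2.2], under one of the two laws any estimator has error at least $\beta$ with probability at least $\frac14e^{-0.06t}>\delta$.

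### 8.2 The dimension term

Put $u=u_d$, so that $u\ell^2(u)=d/n$. If $B(u)\ge\sqrt{d/n}\,S(u)$, let $a_0=\ell\,\mathbf 1_{(0,u]}$. Otherwise let $a_0=\sqrt{d/n}\,Q\mathbf 1_{(u,1]}/S(u)$. In both cases,
$$
\int a_0^2\le\frac{2d}n,\qquad\int Qa_0=B(u)\vee\sqrt{\tfrac dn}\,S(u),\qquad a_0\le\sqrt2\,\ell .
$$
Only the last inequality, in the second case, needs an argument. For $x\ge2u$, we have $xQ^2(x)/2\le S^2(u)$, so $a_0^2(x)\le2u\ell^2(u)/x\le2\ell^2(x)$. For $u<x<2u$, (5) gives $a_0(x)\le u\ell^2(u)Q(u)/B(u)\le\ell(u)\le\sqrt2\,\ell(x)$.

Let $a=\alpha a_0$ with $0<\alpha\le\alpha_0$, where $\alpha_0\le1/2$ is a small absolute constant. Take independent variables $G\sim\mathcal N(0,I_p)$, $U$ uniform, and $\varsigma\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$. For $v=0$ or a unit vector $v\in\Theta$, define $P_v$ by
$$
X=G+\varsigma\,a(U)\,v,\qquad y=\tfrac12\,\varsigma\,Q(U).
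$$
Then $\Sigma=I+\frac12(\int a^2)vv^\top$ lies between $I$ and $2I$. Since $a\le\ell$, $|\ell(U)|_{\psi_2}\le2$ and a standard Gaussian has $\psi_2$-norm below $2$, the design has $L\le4$. The parameter is
$$
b^*=\Sigma^{-1}\mathbb E[yX]=\beta v,\qquad\beta=\frac{\int Qa}{4+2\int a^2}.
$$
Choose the largest $\alpha\le\alpha_0$ for which $\beta\le\nu/8$. Then $\beta\gtrsim\min\{\nu,\int Qa_0\}$, and
$$
|\xi|\le\tfrac58|\varsigma|\,Q(U)+\tfrac\nu8|\langle G,v\rangle| .
$$
The first term exceeds $\frac58Q(x)$ with probability at most $x/2$. The second exceeds $\frac38Q(x)$ with probability at most $e^{-9\ell^2(x)/2}\le x/2$. Hence $P_v\in\mathcal P(Q)$.

Revealing $(\varsigma,U)$ can only increase the divergence, so
$$
\mathrm{KL}(P_v^n\|P_0^n)\le\frac n4\int a^2\le\frac{\alpha_0^2d}2 .
$$
The set $\Theta$ contains $N\ge2$ unit vectors at mutual distance $\gtrsim1$, with $\log N\gtrsim d$. For sparse vectors this is the Varshamov–Gilbert bound. For matrices it follows from a volume argument on the matrices supported on $r$ fixed rows or $r$ fixed columns.

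Choose $\alpha_0$ so that the divergences are at most $(\log N)/100$. By [23, Theorem 2.5], under one of these $N+1$ laws any estimator has error $\gtrsim\beta$ with probability at least
$$
\frac{\sqrt N}{1+\sqrt N}\Big(0.98-\sqrt{0.02/\log N}\Big)>0.4 .
$$
This completes the proof of Theorem 4.3. ∎

### 8.3 Proof of Corollary 4.4

*Upper bounds.* For $Q=\sigma\ell$, we have $B_Q(u)\le2\sigma u\ell^2(u)$. For $Q(x)=\sigma x^{-1/q}$, the inequality $\ell(ux)\le\ell(u)\ell(x)$ gives $B_Q(u)\le C_q\sigma u^{1-1/q}\ell(u)$.

In the first two rows, $S_\xi\le\|\xi\|_{L^2}$, and Hölder's inequality gives $V_\xi\le C_q\sigma$. Also $B_Q(t/n)\le C_q\sigma\sqrt{t/n}$. Take $u=\epsilon\vee(t/n)$ in (4).

For $q\le2$, we have
$$
S_\xi^2(u)\le Q_\xi(u)^{2-q}\sigma^q\le\sigma^2u^{1-2/q},\qquad V_\xi(u)\le\ell(u)S_\xi(u).
$$
At $u=\max\{\epsilon,t/n,u_D\}$, the bracket in (4) is therefore at most $C_q\sigma u^{1-1/q}\ell(u)$. Since $\ell^2(u_D)\asymp\log(en/D)$,
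$$
u_D^{1-1/q}\ell(u_D)\asymp(D/n)^{1-1/q}\log^{1/q-1/2}(en/D).
$$

*Lower bounds.* The subgaussian class contains $\mathcal P(\sigma\ell/2)$, for which $B(\epsilon)\ge\sigma\epsilon\ell^2(\epsilon)/2$. For every $u\in(0,1]$, the $L^q$ class contains $\mathcal P(Q)$ with
$$
Q=\tfrac\sigma2u^{-1/q}\mathbf 1_{(0,u]}+\nu\ell,\qquad\nu=\frac{\sigma}{2\|\ell\|_{L^q(0,1)}} .
$$
For this envelope, $B_Q(u)\ge\frac\sigma2u^{1-1/q}\ell(u)$. Apply Theorem 4.3(ii) with $u$ equal to $\epsilon$ (if positive), $t/n$ and $u_d$ in turn. In addition, every $Q\ge\nu\ell$ has $\mathfrak R_Q\gtrsim\nu(\sqrt{d/n}+\sqrt{t/n})$. All these rates are at most $C_q\nu$, so the minimum with $\nu$ affects only the constants. ∎

## 9 Appendix: the multiplier process

**Theorem 9.1** (Dependent multipliers). *Let $(X_i,\zeta_i,U_i)_{i\le n}$ be iid, with $X_i$ as in Assumption 2 and $U_i$ uniform on $(0,1)$. The dependence within a triple is arbitrary. Suppose that $|\zeta_i|\le Q(U_i)\mathbf 1\{U_i>u\}$, where $Q\ge0$ is nonincreasing and $u\in(0,1)$. Define*
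$$
S_*^2=\int_0^1Q^2(x\vee u)\,dx,\qquad V_*^2=\int_0^1Q^2(x\vee u)\,\ell^2(x)\,dx .
$$
*Let $T$ be compact and symmetric, and let $2\le t\le nu$. Then, with probability at least $1-e^{-t}$,*
$$
Z:=\sup_{v\in T}\sum_{i=1}^n\big(\zeta_i\langle X_i,v\rangle-\mathbb E\,\zeta_i\langle X_i,v\rangle\big)\lesssim\kappa\sqrt n\,\big[S_*\,w(T)+\sqrt t\,V_*\,\varrho(T)\big].
$$

*Proof.* Write $w=w(T)$ and $\varrho=\varrho(T)$. For $j\ge0$, let
$$
A_j=(2^{-j-1},2^{-j}],\qquad\pi_j=2^{-j-1},\qquad q_j=Q(\pi_j\vee u).
$$
Let $J_i$ be the index with $U_i\in A_{J_i}$. Then $\mathbb P(J_i=j)=\pi_j$ and $|\zeta_i|\le q_{J_i}$. The interval $A_{j+1}$ has length $\pi_j/2$, and on it $q_j\le Q(x\vee u)$ and $\log(1/\pi_j)\le\ell^2(x)$. Therefore
$$
\sum_j\pi_jq_j^2\le2S_*^2,\qquad\sum_j\pi_jq_j^2\log(1/\pi_j)\le2V_*^2. \tag{13}
$$

*The mean.* Work on the range of $\Sigma$, and put $Y_i=\Sigma^{-1/2}X_i$. Define the seminorm $\|x\|_T=\sup_{v\in T}\langle x,\Sigma^{1/2}v\rangle$, which is at most $\varrho\|x\|_2$. Let $(\varepsilon_i)$ be random signs independent of all other variables. Symmetrization and the contraction principle [11] give
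$$
\mathbb EZ\le2\,\mathbb E\Big\|\sum_i\varepsilon_iq_{J_i}Y_i\Big\|_T .
$$
Apply (T2) to $Y_i/L$. Draw $G_i$ from its conditional law given $Y_i$, conditionally independently of $U_i$ and independently over $i$. Then $G_i$ is standard Gaussian and $Y_i=CL\,\mathbb E[G_i\mid Y_i,U_i]$. By Jensen's inequality,
$$
\mathbb EZ\lesssim L\,\mathbb E\Big\|\sum_i\varepsilon_iq_{J_i}G_i\Big\|_T .
$$

Given $J_i=j$, the law of $G_i$ has density at most $1/\pi_j$ with respect to the standard Gaussian law. Its divergence from that law is thus at most $\log(1/\pi_j)$. Apply (T3) to each of these conditional laws, independently over $i$. We obtain standard Gaussian vectors $G_i'$, independent of $J_i$, with
$$
\mathbb E\big[\|G_i-G_i'\|_2^2\mid J_i=j\big]\le2\log(1/\pi_j).
$$
Independence and (13) give
$$
\mathbb E\Big\|\sum_i\varepsilon_iq_{J_i}G_i'\Big\|_T=w\,\mathbb E\Big(\sum_iq_{J_i}^2\Big)^{1/2}\le\sqrt{2n}\,S_*w .
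$$
For the remainder, the orthogonality of the signs gives
$$
\mathbb E\Big\|\sum_i\varepsilon_iq_{J_i}(G_i-G_i')\Big\|_T\le\varrho\Big(\sum_i\mathbb E\,q_{J_i}^2\|G_i-G_i'\|_2^2\Big)^{1/2}\le2\sqrt n\,V_*\varrho .
$$
Hence $\mathbb EZ\lesssim L\sqrt n\,(S_*w+V_*\varrho)$.

*The deviation.* Let $\Gamma=\sup_{v\in T}\sum_i\zeta_i^2\langle X_i,v\rangle^2$. Evaluating each $Z_i'$ at a maximizer for $Z$ shows that $V^+\le2\Gamma+2\mathbb E\Gamma$. By (T4),
$$
\|(Z-\mathbb EZ)_+\|_{L^t}^2\lesssim t\,\|\Gamma\|_{L^{t/2}} . \tag{14}
$$
Only the levels with $2^{-j}>u$ contribute to $\Gamma$. For these levels $t\le2n\pi_j$. Put $m_j=\lceil2n\pi_j\rceil$ and $N_j=\#\{i:J_i=j\}$. Splitting each level into blocks of size at most $m_j$ gives
$$
\Gamma\le\sum_{j:\,2^{-j}>u}q_j^2\,(1+N_j/m_j)\,K_{m_j}^2 .
$$
The binomial moment bound gives $\|N_j\|_{L^t}\lesssim n\pi_j+t\lesssim m_j$. Integrating (6) and using $t\le m_j$,
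$$
\|K_{m_j}^2\|_{L^t}\lesssim\kappa^2\big[w^2+\varrho^2\,n\pi_j\log(1/\pi_j)\big].
$$
By the Minkowski and Cauchy–Schwarz inequalities, followed by $t\le2n\pi_j$ and (13),
$$
t\,\|\Gamma\|_{L^{t/2}}\lesssim\kappa^2\sum_{j:\,2^{-j}>u}q_j^2\big[tw^2+t\varrho^2n\pi_j\log(1/\pi_j)\big]\lesssim\kappa^2n\big[S_*^2w^2+tV_*^2\varrho^2\big].
$$
By Markov's inequality, $Z\le\mathbb EZ+e\|(Z-\mathbb EZ)_+\|_{L^t}$ with probability at least $1-e^{-t}$. Combining this with (14) and the bound on the mean proves the theorem. ∎
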